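# A sharp logarithmic limit for Gaussian-mixture confidence certificates inside the data shell

Claude

*Autonomous unpublished manuscript*

## Abstract

The CCU model of Meinke and Hein certifies low confidence through the ratio of two Gaussian mixtures whose components share one covariance matrix up to scale. We determine how the certifiable radius depends on the number $K$ of components per mixture in two settings, for fixed confidence levels and certificates that hold for every underlying classifier.

First, under CCU's ordering of the variances, a model that is confident on an entire sphere of radius $r$ in $\mathbb R^d$ can certify only radius $O(r\log K/\sqrt d)$ around its center. Second, let the in- and out-distribution be $O(1)$-subgaussian with a common mean and concentrate on a common shell of width $O(1)$, all in the model's metric. Then, for any variances, the model cannot be both confident around typical in-samples and unconfident around typical out-samples beyond radius $O(\log K)$.

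For large $d$ and $d^2\le K\le e^{\sqrt d}$, both bounds are attained on simple examples. On these examples a radius proportional to the distance to the data takes $\exp(\Theta(\sqrt d))$ components, while three Gaussians outside the respective model class suffice. The main tool is a dimension-free theorem on log-sum-exp functions.

## 1 Introduction

ReLU networks can be arbitrarily confident far from their training data (Hein et al., 2019). Meinke and Hein (2020) repair this with Certified Certain Uncertainty (CCU), which damps the output of a classifier by the likelihood ratio of two Gaussian mixtures. They prove an *asymptotic guarantee*, that the confidence tends to uniform far from the data, and a *ball certificate*, which bounds the confidence in a neighborhood of a given point.

These certificates are large around uniform noise. Bitterwolf et al. (2020) report that they are not meaningful for inputs that resemble the in-distribution, and Meinke et al. (2022) attribute this to the limited power of Gaussian mixtures. We know of no theorem that quantifies this limitation. Better training, a tighter analysis or a moderately larger mixture might conceivably remove it.

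We show that none of these helps in two natural settings where the inputs to be rejected lie far from the data, but on or inside the shell that the data occupy. If the model has to stay confident on the whole shell, or in neighborhoods of typical data points, the certifiable radius grows only logarithmically with the number of components. The first statement uses CCU's ordering of the variances, and the second is for subgaussian distributions with a common mean. Neither restricts the weights, the centroids or the running time of the certifier. Matching constructions show that the logarithmic rate is exact.

The geometry is familiar. Gilmer et al. (2018) use concentric spheres to study adversarial examples, and Nalisnick et al. (2019) observe that out-distribution images can have nearly the same mean as the data and smaller variance. Exponential size bounds are known for nearest-neighbor representations of Boolean functions (Hajnal et al., 2022; DiCicco et al., 2024) and for robust ReLU classifiers on worst-case data sets (Li et al., 2022). Those results concern combinatorially complicated targets. Our targets are a sphere and a mixture of two Gaussians. The difficulty is that a mixture *averages* its components and does not merely select the nearest one. This averaging lets $\exp(O(\sqrt d))$ components succeed, and a sharp lower bound has to control it.

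## 2 The model and its certificates

### 2.1 Classifiers calibrated by two Gaussian mixtures

Fix a positive definite matrix $\Sigma$ and put $\|x\|_\Sigma=|\Sigma^{-1/2}x|$. A *model* consists of a number $\lambda>0$ and two mixtures
$$
\hat p(x|i)=\sum_{k=1}^{K_i}\alpha_k\exp\Big(-\frac{\|x-\mu_k\|_\Sigma^2}{2\sigma_k^2}\Big),\qquad
\hat p(x|o)=\sum_{l=1}^{K_o}\beta_l\exp\Big(-\frac{\|x-\nu_l\|_\Sigma^2}{2\theta_l^2}\Big)
$$
with positive weights. We call it *ordered* if $\min_l\theta_l\ge\max_k\sigma_k$. Meinke and Hein assume the strict form of this inequality for their asymptotic guarantee. In training they enforce $\theta_l\ge2\max_k\sigma_k$ and take $\Sigma$ to be a regularized covariance of the data.

Write $\xi(x)=\hat p(x|i)/(\lambda\hat p(x|o))$. For an $M$-class classifier $\hat p(y|x,i)$, CCU predicts
$$
\hat p(y|x)=\frac{\hat p(y|x,i)\,\xi(x)+1/M}{1+\xi(x)}\ \le\ U(x):=\frac{\xi(x)+1/M}{1+\xi(x)} .
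$$

### 2.2 What a certificate has to show

The bound $U(x)$ is the supremum of the confidence over all classifiers. A certificate that holds for every classifier, as the ball certificate does, must therefore bound $U$.

Fix levels $\frac1M<\frac{1+\epsilon}M<\tau<1$. We call a ball *certifiable* if $U\le(1+\epsilon)/M$ on it, that is, if $\xi\le\epsilon/(M-1-\epsilon)$ on it. Confidence at least $\tau$ requires $\xi\ge(\tau-1/M)/(1-\tau)$. The logarithm $L>0$ of the ratio of these two thresholds is the *gap*. For $M=10$, $\epsilon=0.1$ and $\tau=1/2$ it is about $4.3$.

Let $B(x,R)$ be the closed ball in the model's metric. A model *separates* a random vector $X$ from a random vector $Z$ *at radius $R$ with gap $L$* if, for some $a\in\mathbb R$,
$$
\mathbb P\big(\log\xi\ge a+L\text{ on }B(X,R)\big)\ge\tfrac12,\qquad
\mathbb P\big(\log\xi\le a\text{ on }B(Z,R)\big)\ge\tfrac12. \tag{1}
$$
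As in the ball certificate, balls are not intersected with a pixel range.

A random vector $X$ is *$s$-subgaussian* if $\mathbb Ee^{\langle v,X\rangle}\le e^{s^2|v|^2/2}$ for all $v$. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Provable limits on the certified radius

The first result is an approximate minimum principle: an ordered model cannot have a large hole in the middle of its confident region.

**Theorem 3.1.** *Consider an ordered model with arbitrary $\Sigma$ and arbitrary $K_o$. Let $|\cdot|$ be any Euclidean norm on $\mathbb R^d$, not necessarily that of the model. For all $x_0\in\mathbb R^d$, $r>0$ and $\delta\in(0,1]$ there is a point $z$ with*
$$
|z-x_0|\le C\,r\,\frac{\log(eK_i)}{\sqrt{\delta d}}\qquad\text{and}\qquad \xi(z)\ge e^{-\delta}\min_{|x-x_0|=r}\xi(x).
$$

The proof is in Appendix B. Taking $\delta=\min\{L,1\}/2$ gives the following.

**Corollary 3.1.** *Suppose that a classifier calibrated by an ordered model has confidence at least $\tau$ on the whole sphere $|x-x_0|=r$. Then every certifiable ball $|x-x_0|\le R$ satisfies*
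$$
R\le C\,r\,\frac{\log(eK_i)}{\sqrt{d\,\min\{L,1\}}}.
$$

For data on the sphere, the center is at distance $r$ from every data point. With polynomially many in-components only an $O_L(\log d/\sqrt d)$ fraction of this distance is certifiable, however many out-components are placed in the hole.

The second result concerns typical samples and does not need the ordering.

**Theorem 3.2.** *Consider any model, in coordinates where $\Sigma=I$. Let $X-x_0$ and $Z-x_0$ be $s$-subgaussian, and suppose that each has norm in $[r-w,r+w]$ with probability at least $0.9$, where $r,w\ge0$. If the model separates $X$ from $Z$ at radius $R$ with gap $L>0$, then*
$$
R\le 3w+C\,s\,\frac{\log(eK_iK_o)}{\sqrt{\min\{L,1\}}}.
$$
*For ordered models, the norm condition on $Z$ can be weakened to $\mathbb P(|Z-x_0|\le r+w)\ge0.9$.*

The proof is in Appendix C. The bound involves neither the dimension nor the distance between the two distributions.

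Both theorems follow from a property of log-sum-exp functions.

**Theorem 3.3.** *Let $\Psi(x)=\log\sum_{k=1}^Ke^{\langle u_k,x\rangle+b_k}$ with arbitrary $u_k\in\mathbb R^d$ and $b_k\in\mathbb R$. Let $s>0$ and $\delta\in(0,1]$. There are a point $h$ and an orthogonal projection $P$ with*
$$
|h|\le C\,s\,\frac{\log(eK)}{\sqrt\delta},\qquad \dim\ker P\le2\log(eK),
$$
*such that every $s$-subgaussian $X$ satisfies, with probability at least $0.99$,*
$$
0\le\Psi(h+tPX)-\Psi(h)-t\langle\nabla\Psi(h),PX\rangle\le\delta\qquad\text{for all }t\in[-1,1].
$$

For example, $\log\sum_je^{x_j}$ is flattened by a shift of order $\log d$ along one axis. In general the slopes can occur at many scales, and a shift that removes curvature at one scale can create it at another. In Appendix A we choose $h$ and $P$ by a single variational problem. We then show that, after rescaling, the projected slopes under the softmax weights at $h$ have an exponential tail beyond $C\sqrt{\log(eK)}$. This estimate has the form of the inequality of Paouris (2006), with $\log K$ in place of the dimension.

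Several ingredients are borrowed. Trading relative entropy for a simpler structure is in the spirit of Eldan (2018). The comparison of a martingale with a Gaussian in convex order follows Maurey's idea as presented by Eldan and Lehec (2014). The integration by parts for the free energy is standard in spin glass theory (Talagrand, 2011).

## 4 Examples

We use two examples.

**Sphere.** The data lie on the sphere $|x|=\sqrt d$, and the point to be rejected is the origin.

**Two classes.** Let $d=2m$, and let $G$ be standard Gaussian in $\mathbb R^m$. The in-sample $X$ is $(\sqrt2G,0)$ or $(0,\sqrt2G)$ with equal probability. The out-sample $Z$ is standard Gaussian noise, at distance about $\sqrt{d/2}$ from the support of $X$. The covariance of $X$ is $I$, so CCU's choice of metric is $\Sigma=I$. Theorem 3.2 applies with $s=\sqrt2$, $r=\sqrt d$ and $w=O(1)$.

**The logarithmic rate is attained.** The constructions stay within the restricted family that CCU trains.

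**Theorem 4.1.** *For every $L>0$ there are $c_L>0$ and $d_L$ such that the following holds for $d\ge d_L$, $K\ge d^2$ and $a\in\mathbb R$. Each of (a) and (b) is achieved by a model with $\Sigma=I$ and $\lambda=1$, whose in-mixture consists of at most $K$ equally weighted normalized Gaussians of one variance $\sigma^2$, and whose out-mixture is one normalized Gaussian with $\theta\ge2\sigma$.*

*(a) $\log\xi\ge a+L$ on the sphere $|x|=\sqrt d$, and $\log\xi\le a$ on $B(0,R)$ with $R=\min\{c_L\log K,\sqrt d/2\}$.*

*(b) In the two-class example, both events in (1) have probability at least $0.99$ for $R=\min\{c_L\log K,\sqrt d/15\}$.*

The proof is in Appendix D. For $d\ge d_L$ and $K\ge d^2$, the best radius with at most $K$ components per mixture is therefore
$$
\Theta_L\big(\min\{\log K,\sqrt d\}\big).
$$
This holds among ordered models for the sphere, and among all models with $\Sigma=I$ for the two classes. Radius $\sqrt d/15$ takes $\exp(\Theta_L(\sqrt d))$ components in either case.

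**The cost comes from the model class.** Each example becomes easy when one restriction is lifted.

**Proposition 4.1.** *Three Gaussians in total achieve each of the following, with $\xi(x)\to0$ as $|x|\to\infty$.*

*(a) Without the ordering: $\xi\ge e^{0.3d}$ on the sphere $|x|=\sqrt d$ and $\xi\le2e^{-0.3d}$ on $B(0,\sqrt d/2)$.*

*(b) With a separate diagonal covariance for each component, and for large $d$: separation in the two-class example at radius $\sqrt d/15$ with gap $0.2d$.*

**The requirement on the in-distribution is needed.** Our bounds ask for confidence on a whole sphere, or on balls around typical samples. Confidence at the typical samples alone is much cheaper.

**Proposition 4.2.** *Fix $L>0$. There are ordered models with $\Sigma=I$ and $4d+1$ components, and thresholds $a$, such that in the two-class example, with probability tending to $1$ as $d\to\infty$, we have $\log\xi(X)\ge a+L$ and $\log\xi\le a$ on $B(Z,d^{1/2-o(1)})$. The same holds for $X$ uniform on the sphere $|x|=\sqrt d$ and $Z=0$.*

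Both propositions are proved in Appendix E. Theorem 3.2 shows the price of such large certificates in the two-class example: for most in-samples, a perturbation of size $O_L(\log d)$ pushes $\log\xi$ below $a+L/2$.

## 5 Conclusion

In the two settings studied here, the certifiable radius of CCU grows logarithmically with the size of the mixtures, and no training method or classifier-independent certificate improves this rate. Our examples suggest two inexpensive changes that keep the asymptotic guarantee: allowing some narrow out-components, and allowing separate covariances.

The results are asymptotic, and we have not optimized the constants. They do not apply to inputs whose Mahalanobis norm is much larger than that of the data, or to verifiers that inspect the classifier. We also leave open the sharp dependence on $L$ as $L\to\infty$.

## A Appendix - Proof of Theorem 3.3

Notation in this appendix is local. Put $n=\log(eK)\ge1$. We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We use two published theorems.

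* **Caffarelli (2000).** If a probability measure has density $e^{-V}$ with respect to the standard Gaussian, with $V$ smooth and convex, then the Brenier map $\Phi$ from the Gaussian to this measure is $1$-Lipschitz. Its Jacobian is symmetric with $0\preceq D\Phi\preceq I$.
* **Strassen (1965).** If integrable random vectors satisfy $\mathbb E\varphi(U')\le\mathbb E\varphi(U)$ for all convex Lipschitz $\varphi$, then they can be coupled so that $\mathbb E[U|U']=U'$.

### A.1 Choice of the base point

**Lemma A.1.** *There are a point $h$, a linear subspace $E$, and a centered random vector $Y$ in $E$ with the following properties. The law of $Y$ has density $e^{-V}$ with respect to the standard Gaussian $\gamma_E$, with $V$ smooth and convex, and:*

*(a) $\operatorname{codim}E\le2n$, $\ |h|^2\le4n$ and $\mathrm{KL}(Y\|\gamma_E)\le2n$;*

*(b) $\operatorname{Var}\langle e,Y\rangle\ge c_0:=\exp(-5)$ for all unit vectors $e\in E$;*

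*(c) for every finite-valued $W$ defined jointly with $Y$,*
$$\mathbb E\,\Psi(h+\mathbb E[Y|W])-\Psi(h)\le I(Y;W)+1 .$$

*Proof.* For an affine subspace $A$, let $\gamma_A$ be the measure on $A$ with density $(2\pi)^{-\dim A/2}e^{-|y|^2/2}$. For a probability measure $\nu$ on $A$ with finite second moment and mean $m(\nu)$, define
$$
\mathcal E(A,\nu)=\operatorname{codim}A+\mathrm{KL}(\nu\|\gamma_A)+\Big(\int\Psi\,d\nu-\Psi(m(\nu))\Big),
$$
where $\mathrm{KL}(\nu\|\gamma_A)=\int\log(d\nu/d\gamma_A)\,d\nu$. If $\nu^\circ$ is the centered translate of $\nu$, supported on $E=A-m(\nu)$, then
$$
\mathrm{KL}(\nu\|\gamma_A)=\tfrac12|m(\nu)|^2+\mathrm{KL}(\nu^\circ\|\gamma_E). \tag{2}
$$
So all three terms of $\mathcal E$ are nonnegative.

Let $\ell_k(y)=\langle u_k,y\rangle+b_k$. For some $k$, the set where $\ell_k=\max_j\ell_j$ has Gaussian measure at least $1/K$. On this set $\Psi\le\ell_k+\log K$, while $\Psi\ge\ell_k$ everywhere. Conditioning the Gaussian on this set shows that $\inf\mathcal E\le2\log K$.

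Choose $(A,\nu)$ with $\mathcal E(A,\nu)\le\inf\mathcal E+1\le2n$, and put $h=m(\nu)$ and $E=A-h$. The measure $e^{-\Psi}\gamma_A$ has full support in $A$ and an everywhere finite Laplace transform. Hence some tilt $\nu^*\propto e^{\langle a,\cdot\rangle-\Psi}\gamma_A$ has mean $h$. Since $\mathcal E(A,\nu)-\mathcal E(A,\nu^*)=\mathrm{KL}(\nu\|\nu^*)\ge0$, we may assume $\nu=\nu^*$. Let $h+Y$ have law $\nu$. The density of $Y$ has the required form, and (2) gives (a).

For (b), let $\zeta=\langle e,Y\rangle$, and let $\nu_\zeta$ be the conditional law of $h+Y$ on the corresponding slice $A_\zeta$ of $A$. Writing $\operatorname{Ent}$ for differential entropy, we have
$$
\mathbb E\,\mathrm{KL}(\nu_\zeta\|\gamma_{A_\zeta})=\mathrm{KL}(\nu\|\gamma_A)+\operatorname{Ent}(\zeta)-\tfrac12\log2\pi\le\mathrm{KL}(\nu\|\gamma_A)+\tfrac12+\tfrac12\log\operatorname{Var}\zeta .
$$
Slicing raises the codimension by one. By Jensen's inequality it does not raise the third term of $\mathcal E$ on average. Near-minimality therefore gives $-1\le\frac32+\frac12\log\operatorname{Var}\zeta$, which is (b).

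For (c), let $\nu_W$ be the conditional law of $h+Y$ given $W$. Then
$$
\mathbb E\,\mathcal E(A,\nu_W)=\mathcal E(A,\nu)+I(Y;W)-\big(\mathbb E\Psi(h+\mathbb E[Y|W])-\Psi(h)\big),
$$
and the left side is at least $\mathcal E(A,\nu)-1$. ∎

Let $P$ be the orthogonal projection onto $E$. Define
$$
\pi_k=e^{\ell_k(h)-\Psi(h)},\qquad v_k=P(u_k-\nabla\Psi(h)),\qquad v(q)=\sum_kq_kv_k
$$
for probability vectors $q$. Then $v(\pi)=0$, and for $y\in E$,
$$
\Lambda(y):=\Psi(h+y)-\Psi(h)-\langle\nabla\Psi(h),y\rangle=\log\sum_k\pi_ke^{\langle v_k,y\rangle}.
$$
The Gibbs variational inequality says $\Lambda(y)\ge\langle v(q),y\rangle-\mathrm{KL}(q\|\pi)$. Together with (c), it shows that for any probability vectors $q_W$ indexed by the values of $W$,
$$
\mathbb E\langle v(q_W),Y\rangle\le\mathbb E\,\mathrm{KL}(q_W\|\pi)+I(Y;W)+1. \tag{3}
$$

A first consequence is that, for an absolute constant $C_1$ and every $q$,
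$$
|v(q)|\le C_1\big(\mathrm{KL}(q\|\pi)+1\big). \tag{4}
$$
To see this, let $\zeta=\langle v(q),Y\rangle$ and $W=\mathbf 1\{\zeta>0\}$, and use $q$ when $W=1$ and $\pi$ when $W=0$. Then (3) gives $\frac12\mathbb E|\zeta|\le\mathrm{KL}(q\|\pi)+2$. The variable $\zeta$ is log-concave, so its $L^1$ and $L^2$ norms are comparable. By (b), $\mathbb E|\zeta|\ge c|v(q)|$.

### A.2 Replacing $Y$ by a Gaussian

Let $G$ be standard Gaussian in $E$, and put $\kappa=c_0/2$.

**Lemma A.2.** *For every $\alpha\in(0,1/2]$ there is a coupling of $Y$ and $G$ with*
$$\mathbb E\,\big|\mathbb E[Y|G]-\kappa\alpha G\big|^2\le Cn\alpha^6 .$$

*Proof.* Let $\Phi$ be the Brenier map from $\gamma_E$ to the law of $Y$, and put $\Xi=I-D\Phi$. By Caffarelli's theorem, $0\preceq\Xi\preceq I$. As in the transport proof of Talagrand's inequality (Cordero-Erausquin, 2002), change of variables and Gaussian integration by parts give
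$$
\mathrm{KL}(Y\|\gamma_E)=\tfrac12\mathbb E|\Phi(G)-G|^2+\mathbb E\operatorname{tr}(D\Phi-I-\log D\Phi)\ge\tfrac12\mathbb E\operatorname{tr}\Xi^2 .
$$
Here we used $x-1-\log x\ge(1-x)^2/2$ on $(0,1]$. Hence $\mathbb E\operatorname{tr}\Xi^4\le\mathbb E\operatorname{tr}\Xi^2\le4n$.

Let $B$ be a Brownian motion in $E$ with filtration $\mathcal F_t$, and realize $Y=\Phi(B_1)$. By Itô's formula,
$$
\mathbb E[Y|\mathcal F_{t_0}]=\int_0^{t_0}\Gamma_t\,dB_t,\qquad\Gamma_t=\mathbb E[D\Phi(B_1)|\mathcal F_t]\succeq0 .
$$
For a unit vector $e$, Lemma A.1(b) and the Gaussian Poincaré inequality give $c_0\le\mathbb E|D\Phi\,e|^2\le\langle e,\Gamma_0e\rangle$. Thus $\Gamma_0\succeq2\kappa I$.

*Few eigenvalues of $\Gamma_t$ become small.* The martingale $N_t=\Gamma_t-\Gamma_0$ satisfies $dN_t=\sum_jH_{j,t}\,dB^j_t$, with symmetric matrices
$$
H_{j,t}=-\frac{\mathbb E[\Xi(B_1)(B_1^j-B_t^j)\,|\,\mathcal F_t]}{1-t}.
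$$
Bessel's inequality, applied to $\Xi(B_1)x$ for each vector $x$, gives
$$
Q_t:=\sum_jH_{j,t}^2\preceq\frac{\mathbb E[\Xi(B_1)^2|\mathcal F_t]}{1-t}.
$$
By Jensen's inequality, $\mathbb E\operatorname{tr}Q_t^2\le16n$ for $t\le1/2$. Using Itô's formula, the bound $\operatorname{tr}(NHNH)\le\operatorname{tr}(N^2H^2)$ and Cauchy–Schwarz, we get
$$
\frac d{dt}\mathbb E\operatorname{tr}N_t^4\le6\,\mathbb E\operatorname{tr}(N_t^2Q_t)\le24\sqrt n\,\big(\mathbb E\operatorname{tr}N_t^4\big)^{1/2}.
$$
Since $N_0=0$, it follows that $\mathbb E\operatorname{tr}N_t^4\le144nt^2$ for $t\le1/2$.

Let $\Theta_t$ be the positive part of $\kappa I-\Gamma_t$. Its eigenvalues are at most $\kappa$. As $\Gamma_t\succeq2\kappa I+N_t$, its rank is at most the number of eigenvalues of $N_t$ below $-\kappa$. Hence $\operatorname{tr}\Theta_t^2\le\kappa^{-2}\operatorname{tr}N_t^4$. With $t_0=\alpha^2$, the vector $\Delta=\int_0^{t_0}\Theta_t\,dB_t$ therefore satisfies $\mathbb E|\Delta|^2\le Cn\alpha^6$.

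*Convex order.* Consider $U_t=\int_0^t(\Gamma+\Theta)\,dB$, and note that $(\Gamma_t+\Theta_t)^2\succeq\kappa^2I$. For convex Lipschitz $\varphi$, the function $\varphi_t(x)=\mathbb E\varphi(x+\kappa\sqrt{t_0-t}\,G)$ is convex. The drift of $\varphi_t(U_t)$ is
$$
\tfrac12\operatorname{tr}\big[\nabla^2\varphi_t(U_t)\big((\Gamma_t+\Theta_t)^2-\kappa^2I\big)\big]\ge0 .
$$
So $\mathbb E\varphi(U_{t_0})\ge\mathbb E\varphi(\kappa\alpha G)$. By Strassen's theorem we can generate $G$ from $U_{t_0}$ and independent randomness so that $\mathbb E[U_{t_0}|G]=\kappa\alpha G$. Since $U_{t_0}=\mathbb E[Y|\mathcal F_{t_0}]+\Delta$, this gives $\mathbb E[Y|G]-\kappa\alpha G=-\mathbb E[\Delta|G]$. ∎

Now let a finite-valued $W$ be defined jointly with $G$, and suppose that $|v(q_W)|\le2\rho$. Generate $Y$ from $G$ by this coupling, conditionally independently of $W$. Then $I(Y;W)\le I(G;W)$ and $\mathbb E\langle v(q_W),Y\rangle=\mathbb E\langle v(q_W),\mathbb E[Y|G]\rangle$. By (3) and Cauchy–Schwarz, for all $\alpha\in(0,1/2]$,
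$$
\mathbb E\langle v(q_W),G\rangle\le C\left(\frac{\mathbb E\,\mathrm{KL}(q_W\|\pi)+I(G;W)+1}{\alpha}+\rho\sqrt n\,\alpha^2\right). \tag{5}
$$

### A.3 Large slopes have exponentially small weight

**Lemma A.3.** *There are absolute constants $c_2>0$ and $C_2\ge1$ such that for all $\rho\ge C_2\sqrt n$, the set $S=\{k:\rho\le|v_k|<2\rho\}$ satisfies $\pi(S)\le e^{1-c_2\rho}$.*

*Proof.* Put $c_2=1/(20C_1)$. Suppose the claim fails, so that $a:=\log(1/\pi(S))$ satisfies $a+1<c_2\rho$. Let $p$ be $\pi$ conditioned on $S$, and define
$$
F(\eta)=\mathbb E\log\sum_{k\in S}p_ke^{\eta\langle v_k,G\rangle}\ge0 .
$$
The bound on the expected maximum of $K$ Gaussians gives
$$
F(\eta)\le2\eta\rho\sqrt{2n}. \tag{6}
$$
We will show that $F(\eta_0)\ge\eta_0^2\rho^2/8$ for an absolute constant $\eta_0>0$. This contradicts (6) when $C_2$ is large.

Let $q^G$ be the probability vector on $S$ with $q^G_k\propto p_ke^{\eta\langle v_k,G\rangle}$, and draw an index $J$ from $q^G$. Differentiation and Gaussian integration by parts give
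$$
F'(\eta)=\mathbb E\langle v_J,G\rangle=\eta\big(\mathbb E|v_J|^2-\mathbb E|v(q^G)|^2\big), \tag{7}
$$
$$
D:=\mathbb E\,\mathrm{KL}(q^G\|p)=\eta F'-F\le4\eta^2\rho^2 . \tag{8}
$$
Moreover, $\mathbb E\,\mathrm{KL}(q^G\|\pi)=D+a$ and $I(G;J)\le D$.

*Small $\eta$.* Let $\eta_1=\sqrt{c_2/\rho}$. For $\eta\le\eta_1$, the bound $|v(q^G)|\le2\rho$ together with (4) and (8) yields
$$
\mathbb E|v(q^G)|^2\le2\rho\,C_1(D+a+1)\le10C_1c_2\rho^2=\rho^2/2 .
$$
By (7), $F'(\eta)\ge\eta\rho^2/2$ on this range. Hence $F(\eta_1)/\eta_1^2\ge\rho^2/4$.

*Larger $\eta$.* Let $\eta_1\le\eta\le1/4$. Put $m_j=\mathbb E[G|J=j]$ and $\bar q_j=\mathbb E[q^G|J=j]$. Since $\nabla_Gq_j^G=\eta\,q_j^G\,(v_j-v(q^G))$, integration by parts gives $m_j=\eta(v_j-v(\bar q_j))$. Therefore
$$
\eta F'=\eta\,\mathbb E\langle v_J,m_J\rangle=\mathbb E|m_J|^2+\eta\,\mathbb E\langle v(\bar q_J),G\rangle. \tag{9}
$$
Applying (2) to the conditional laws of $G$ shows that $\mathbb E|m_J|^2\le2I(G;J)\le2D$.

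For the last term of (9), use (5) with $W=J$, the vectors $\bar q_J$, and $\alpha=\eta^{2/3}$. By convexity, $\mathbb E\,\mathrm{KL}(\bar q_J\|\pi)\le D+a$. Also $a+1\le\eta_1^2\rho^2\le\eta^2\rho^2$ and $\sqrt n\le\rho$. Thus
$$
\mathbb E\langle v(\bar q_J),G\rangle\le C\Big(\frac{9\eta^2\rho^2}{\alpha}+\rho^2\alpha^2\Big)=C'\rho^2\eta^{4/3}.
$$
Combining this with (8) and (9),
$$
\Big(\frac F{\eta^2}\Big)'=\frac{2D-\eta F'}{\eta^3}\ge-C'\rho^2\eta^{-2/3}.
$$
The right side is integrable at $0$. Choose an absolute $\eta_0\le1/4$ with $3C'\eta_0^{1/3}\le1/8$. For large $C_2$ we have $\eta_1\le\eta_0$, and integrating from $\eta_1$ to $\eta_0$ gives $F(\eta_0)/\eta_0^2\ge\rho^2/8$. ∎

### A.4 End of the proof

Put $\eta=\sqrt{\delta/n}/C_3$, with a large absolute constant $C_3$, and $T=s/\eta$. Apply the preceding lemmas to the log-sum-exp function $y\mapsto\Psi(Ty)$. We claim that the point $Th$ and the projection $P$ have the required properties. By Lemma A.1, $|Th|\le2C_3sn/\sqrt\delta$ and $\dim\ker P\le2n$.

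The quantity to be bounded is $\Lambda(tPX/T)\ge0$. Let $z_k=\langle v_k,X\rangle/T$, which is $\eta|v_k|$-subgaussian. Since $\sum_k\pi_kz_k=0$ and $\log x\le x-1$,
$$
\sup_{|t|\le1}\Lambda(tPX/T)\le\sup_{|t|\le1}\sum_k\pi_k(e^{tz_k}-1-tz_k)\le\sum_k\pi_kz_k^2e^{|z_k|}. \tag{10}
$$
Let $\mathcal G$ be the event that $|z_k|\le4\sqrt n\,\eta|v_k|$ for all $k$. It fails with probability at most $2Ke^{-8n}\le0.001$. For large $C_3$, we have $|z_k|\le c_2|v_k|/4$ on $\mathcal G$.

If $|v_k|<C_2\sqrt n$, then $\eta|v_k|\le1$ for $C_3\ge C_2$, and so $\mathbb E\,z_k^2e^{|z_k|}\le C\eta^2n$. Group the remaining indices into shells with $\rho=2^jC_2\sqrt n$, $j\ge0$. By Lemma A.3, their expected contribution to (10) on $\mathcal G$ is at most
$$
\sum_\rho e^{1-c_2\rho}\cdot4\eta^2\rho^2\cdot e^{c_2\rho/2}\le C\eta^2 .
$$
The right side of (10), restricted to $\mathcal G$, thus has expectation at most $C\eta^2n=C\delta/C_3^2$. For large $C_3$, Markov's inequality completes the proof. ∎

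## B Appendix - Proof of Theorem 3.1

Choose coordinates in which $|\cdot|$ is the standard norm and $x_0=0$.

*Reduction to a spherical section.* Let $a_1\le\dots\le a_d$ be the eigenvalues of $\Sigma^{-1}$, with orthonormal eigenvectors $e_j$, and let $m=\lceil d/2\rceil$. For each $j\le m$, the span of $e_j$ and $e_{d+1-j}$ contains a unit vector $f_j$ with $\|f_j\|_\Sigma^2=a_m$. These vectors are orthogonal in both inner products. On their span, therefore, $\|x\|_\Sigma^2=a_m|x|^2$. We restrict the model to this span and identify it with $\mathbb R^m$.

*Freezing the norm.* Let $\sigma_*=\max_k\sigma_k$. Multiplying both mixtures by $\exp(a_m|x|^2/2\sigma_*^2)$ gives
$$
\log\xi(x)=\log\sum_{k}e^{\langle u_k,x\rangle+b_k-t_k|x|^2}-\log\sum_le^{\langle u'_l,x\rangle+b'_l+t'_l|x|^2},
$$
where $t_k\ge0$, and $t'_l\ge0$ if the model is ordered. Replace $|x|^2$ by $r^2$ in both terms, and call the resulting log-sum-exp functions $\Psi_i$ and $\Psi_o$. Their difference $g=\Psi_i-\Psi_o$ satisfies
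$$
\log\xi=g\ \text{ on }\{|x|=r\},\qquad\text{and for ordered models}\quad\log\xi\ge g\ \text{ on }\{|x|\le r\}. \tag{11}
$$

*A flat chord.* If the radius claimed in the theorem is at least $r$, any point of the sphere serves as $z$. Assume it is smaller. Apply Theorem 3.3 to $\Psi_i$ with $s=8r/\sqrt m$ and $X=sG$, where $G$ is standard Gaussian. If the constant in Theorem 3.1 is large enough, then $h$ lies within the claimed radius, $|h|<r$, and $\operatorname{rank}P\ge m/2$.

By the Paley–Zygmund inequality, $|PG|^2\ge m/16$ with probability at least $1/4$. So some realization $y=PX$ has $|y|\ge2r$ and satisfies the conclusion of Theorem 3.3. The segment $h+[-1,1]y$ meets the sphere in two points $x_\pm$, and $h=px_++(1-p)x_-$ for some $p\in(0,1)$. Flatness of $\Psi_i$ and convexity of $\Psi_o$ give
$$
\Psi_i(h)\ge p\Psi_i(x_+)+(1-p)\Psi_i(x_-)-\delta,\qquad\Psi_o(h)\le p\Psi_o(x_+)+(1-p)\Psi_o(x_-).
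$$
By (11), $\log\xi(h)\ge g(h)\ge\min_\pm\log\xi(x_\pm)-\delta$. Take $z=h$. ∎

## C Appendix - Proof of Theorem 3.2

Assume $x_0=0$. Put $n=\log(eK_iK_o)$ and $\delta=\min\{L,1\}/3$. Since $\Sigma=I$, we can define $\Psi_i$, $\Psi_o$ and $g$ on all of $\mathbb R^d$ as in Appendix B, and (11) holds.

The sum $\Psi_i+\Psi_o$ is a log-sum-exp function with $K_iK_o$ terms. Apply Theorem 3.3 to it with parameter $2s$, obtaining $h$ and $P$. Let $Q$ be the orthogonal projection onto the vectors in the range of $P$ that are orthogonal to $h$ and to $\nabla g(h)$. Then $\dim\ker Q\le4n$.

Let $V$ be $X$ or $Z$. The vector $2QV$ is $2s$-subgaussian and fixed by $P$. Each of $\Psi_i$ and $\Psi_o$ lies above its tangent at $h$, so a bound on the sum of the two excesses bounds each of them. Hence, with probability at least $0.99$,
$$
|g(h+tQV)-g(h)|\le\delta\qquad\text{for all }t\in[0,2]. \tag{12}
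$$
Also $\mathbb E|V-QV|^2\le4ns^2$. For $R_0=Csn/\sqrt\delta$ with $C$ large, we therefore have $|h|\le R_0$, and $|V-QV|\le R_0$ with probability at least $0.99$.

These two events and the norm condition hold together with probability at least $0.88$. So there are realizations $x$ of $X$ and $z$ of $Z$ that satisfy all three, as well as the respective event in (1). Suppose that $R\ge3w+3R_0$.

If $r\le2(w+R_0)$, then $|x|,|z|\le r+w\le R$. Both balls then contain the origin, which contradicts $L>0$.

Otherwise put $r'=\sqrt{r^2-|h|^2}\in[r-R_0,r]$. We have $r/2\le r-w-R_0\le|Qx|\le r+w$. Hence $t=r'/|Qx|\le2$. The point $x'=h+tQx$ has norm $r$, and
$$
|x'-x|\le|h|+|x-Qx|+\big|r'-|Qx|\big|\le w+3R_0\le R .
$$
By (11) and (12), $a+L\le\log\xi(x')\le g(h)+\delta$.

The same construction gives $z'\in B(z,R)$ with $\log\xi(z')\ge g(h)-\delta$. Under the weaker condition for ordered models, it still applies when $|Qz|\ge r'$. When $|Qz|<r'$, take $z'=h+Qz$ instead. Then $|z'-z|\le2R_0$ and $|z'|\le r$, so (11) and (12) give the same inequality.

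In all cases $a\ge\log\xi(z')\ge g(h)-\delta$. Thus $L\le2\delta$, a contradiction. ∎

## D Appendix - Proof of Theorem 4.1

We average random exponentials, as in the positive random features of Choromanski et al. (2021).

**Lemma D.1.** *Fix $\omega>0$. For all large $m$ and all $N\ge m^2$, there are $u_1,\dots,u_N\in\mathbb R^m$ of norm $\omega$ with the following property. Put $f(x)=\frac1N\sum_ke^{\langle u_k,x\rangle}$ and $b=\frac18\log N$. For $|x|\le2\sqrt m$,*
$$
f(x)\ge\tfrac12e^{\omega^2|x|^2/2m},\qquad\text{and}\qquad f(x)\le\tfrac32e^{\omega^2|x|^2/2m}\ \text{ if }\max_k\langle u_k,x\rangle\le b .
$$

*Proof.* Draw the $u_k$ independently and uniformly from the sphere of radius $\omega$. The function $\varphi(t)=e^{\min\{t,b\}}$ is $e^b$-Lipschitz. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), applied to $\varphi-1$, give
$$
\mathbb E\sup_{|x|\le2\sqrt m}\Big|\frac1N\sum_k\varphi(\langle u_k,x\rangle)-\mathbb E\varphi(\langle u_1,x\rangle)\Big|\le4e^b\cdot\frac{2\omega\sqrt m}{\sqrt N}\le8\omega m^{-1/4}.
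$$
For a unit vector $e$, the variable $\sqrt m\langle u_1,e\rangle/\omega$ is $1$-subgaussian and converges in law to a standard Gaussian. Also $b\to\infty$. Hence $\mathbb E\varphi(\langle u_1,x\rangle)-e^{\omega^2|x|^2/2m}\to0$, uniformly over $|x|\le2\sqrt m$ and $N\ge m^2$.

For large $m$, some choice of the $u_k$ therefore makes $\frac1N\sum_k\varphi(\langle u_k,x\rangle)$ differ from $e^{\omega^2|x|^2/2m}\ge1$ by at most $1/2$ on the whole ball. This average is at most $f(x)$, with equality when $\max_k\langle u_k,x\rangle\le b$. ∎

*Realization by a model.* Let $F$ be an average of at most $K$ exponentials $e^{\langle u_k,x\rangle}$ on $\mathbb R^d$, with all $|u_k|=\omega$. Take in-components $N(\sigma^2u_k,\sigma^2I)$ and the out-component $N(0,\theta^2I)$. Then
$$
\xi(x)=(\theta/\sigma)^d\,e^{-\sigma^2\omega^2/2}\exp\Big(\frac{|x|^2}{2\theta^2}-\frac{|x|^2}{2\sigma^2}\Big)F(x).
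$$
Given $A>0$, choose $\theta$ so that the constant in front equals $A$. As $\sigma\to\infty$, we have $\theta/\sigma\to\infty$ and $\xi/(AF)\to1$ uniformly on bounded sets. It thus suffices to find $F$ for which $\log F$ has a gap larger than $L$ between the relevant bounded sets.

*Part (a).* Take $m=d$, $N=K$, $F=f$ and $R=\min\{b/\omega,\sqrt d/2\}$. Then $F\ge\frac12e^{\omega^2/2}$ on the sphere, and $F\le\frac32e^{\omega^2/8}$ on $B(0,R)$. The gap is at least $\frac38\omega^2-\log3$, which exceeds $L$ for a suitable $\omega=\omega(L)$.

*Part (b).* Take $m=d/2$, $N=\lfloor K/2\rfloor$, $F(x',x'')=\frac12(f(x')+f(x''))$ and $R=\min\{b/(2\omega),\sqrt m/10\}$. With probability tending to $1$ as $d\to\infty$:

1. the nonzero block of $X$ has norm in $[1.4,1.43]\sqrt m$;
2. both blocks of $Z$ have norm in $[0.99,1.01]\sqrt m$;
3. both blocks of $Z$ have inner product at most $b/2$ with every $u_k$.

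The third event fails with probability at most $2Ne^{-b^2/8\omega^2}$, which tends to $0$ uniformly over $N\ge m^2$.

On $B(X,R)$, one block has norm in $[1.3,1.53]\sqrt m$, so $F\ge\frac14e^{1.69\,\omega^2/2}$. On $B(Z,R)$, both blocks have norm at most $1.11\sqrt m$ and inner products at most $b$, so $F\le\frac32e^{1.24\,\omega^2/2}$. The gap is at least $0.22\,\omega^2-\log6$, which again exceeds $L$ for a suitable $\omega$. ∎

## E Appendix - Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Take $\lambda=1$.

(a) Let $\hat p(x|i)=N(0,I)$ and $\hat p(x|o)=\frac12N(0,I/4)+\frac12N(0,4I)$. Then $\xi$ is the harmonic mean of $2^{-d}e^{3|x|^2/2}$ and $2^de^{-3|x|^2/8}$. It lies between their minimum and twice their minimum. All claims follow from $\log2-3/8>0.3$ and $3/2-\log 2>0.3$.

(b) Let the two equally weighted in-components be centered with covariances $\operatorname{diag}(2I,I/2)$ and $\operatorname{diag}(I/2,2I)$, and let $\hat p(x|o)=N(0,8I)$. Up to a constant factor,
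$$
\xi(x',x'')=e^{-(3|x'|^2+15|x''|^2)/16}+e^{-(15|x'|^2+3|x''|^2)/16}.
$$
Take $R=\sqrt m/10\ge\sqrt d/15$, and assume events 1 and 2 of Appendix D. The expression is at least $e^{-0.45m}$ on $B(X,R)$ and at most $2e^{-0.89m}$ on $B(Z,R)$. The gap $0.22d-\log2$ is at least $0.2d$ for large $d$. ∎

*Proof of Proposition 4.2.* Fix $\omega>0$. Put $\beta=\sqrt{\log d}$ and $t=5\beta$, and consider
$$
\xi_0(x)=\frac{\frac1d\sum_j\cosh(\omega x_j)}{1+2e^{-\beta t}\sum_j\cosh(\beta x_j)}.
$$
This is a ratio of positive sums of $2d$ and $2d+1$ exponentials. Represent a numerator term of slope $u$ by a component with centroid $\sigma^2u$, and a denominator term by one with centroid $\theta^2u$, absorbing constants into the weights. As $\theta=2\sigma\to\infty$, these ordered models satisfy $\xi/\xi_0\to1$ uniformly on bounded sets. It thus suffices to treat $\xi_0$.

With probability tending to $1$ we have $\max_j|X_j|\le3\beta$, and then the denominator at $X$ is at most $1+2/d$. The numerator converges in probability to $(1+e^{\omega^2})/2$ in the two-class example, and to $e^{\omega^2/2}$ for the sphere.

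At any point $x$, the denominator is at least $1+e^{\beta(|x_j|-t)}$ for every $j$. Once $\beta\ge\omega$, this gives
$$
\xi_0(x)\le\psi(x):=\frac1d\sum_je^{\omega\min\{|x_j|,\,t\}}.
$$
The function $\psi$ is $(1/R)$-Lipschitz for $R=\sqrt d/(\omega e^{\omega t})=d^{1/2-o(1)}$. By the law of large numbers, a standard Gaussian $Z$ has $\psi(Z)\le2e^{\omega^2/2}$ with probability tending to $1$, and then $\xi_0\le3e^{\omega^2/2}$ on $B(Z,R)$. Since $\psi(0)=1$, we also have $\xi_0\le2$ on $B(0,R)$. In both examples the gap exceeds $L$ when $\omega$ is large enough. ∎
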